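\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{aplemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Worst-Case Separation Bounds for Cluster Intercepts in a Semiparametric Clusterwise Index Distribution Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This study asks how far apart latent clusters must be before their coefficients can be learned without labels in the clusterwise index distribution model of Teng and Chiang. We consider a known number $k$ of clusters that differ only in their intercepts, with gaps of at least $\Delta$. The membership probabilities are linearly independent functions of a covariate excluded from the index. The common distribution function is unknown, and finite mixtures of its shifts are assumed to determine the first $m$ moments of the shifts stably. Under smoothness conditions, we compare the minimax risks for the intercepts, in units of $\Delta$, and for the integrated membership probabilities with $\min\{1,n^{-1/2}\Delta^{-\lambda}\}$. If $m\ge k+1$ and all gaps are of order $\Delta$, then $\lambda=k+1$. From five clusters on, unequal gaps are strictly harder. For $m=k+1$, the smallest order that ensures identification, the exact worst-case exponent is $\max\{k+1,2k-3\}$. For $m\ge 2k-1$, which covers normal responses, it equals $3$, $4$, $5$, $25/4$ and $37/5$ for $k=2,\dots,6$. For larger $k$ we obtain only bounds in this case: $3k/2-1$ from above, and $k+\sqrt{k/2}-O(k^{1/4})$ from below by a construction based on Laguerre polynomials. The estimator attaining the upper bounds does not use $\Delta$. The lower bounds apply to the full model and rule out a uniform oracle rate at separations of order $\sqrt{\log n/n}$.
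\end{abstract}

\section{Introduction}

Studies of house prices, cardiac function and antiretroviral therapy often suggest that subjects with the same recorded covariates belong to groups with different baseline responses. Because the groups are not observed, their baselines must be recovered from a mixture, and this becomes harder as the baselines draw together. An analyst who reports several groups therefore needs to know how small a gap the sample can resolve. We study this question when the family of response distributions is unknown.

Teng and Chiang (2025) proposed the clusterwise index distribution (CID) model, in which every cluster has its own linear index and all clusters share one unknown conditional distribution function $G$. The model builds on switching regression (Quandt, 1972) and subgroup analysis (Ma and Huang, 2017), and it lets membership depend on covariates, as in mixtures of experts (Jacobs et al., 1991). Their oracle theorem gives the $\sqrt n$ rate of labeled data while allowing the smallest distance between cluster coefficients to be of order $\sqrt{\log n/n}$. The December 2026 revision of their paper makes explicit that the theorem concerns a local minimizer near the true labels and coefficients, which the data need not single out. It remains to find which separations suffice for an estimator that uses only the data. We examine clusters that differ in their intercepts, as they do in four of the five simulation models of that paper.

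For parametric components the effect of separation is well understood. Heinrich and Kahn (2018) and Wu and Yang (2020) established the rate $n^{-1/(4k-2)}$ for a mixing distribution with $k$ atoms. For normal mixtures with an unknown common covariance and weights bounded below, Nguyen et al.\ (2026) obtained the minimax error $\min\{n^{-1/(4k)},n^{-1/2}\Delta^{1-2k}\}$ for the distribution of means separated by $\Delta$. Their worst-case power of $\Delta$ is the one obtained when all means are crowded together with comparable gaps. The size of the largest crowded group likewise governs super-resolution with a known kernel, from one snapshot (Batenkov et al., 2021) or many (Li et al., 2022).

Less is known about unspecified components. Henry et al.\ (2014) showed that a covariate which moves the weights, but not the components, partially identifies a nonparametric mixture. Gassiat and Rousseau (2016) proved identification and $\sqrt n$-consistency, at a fixed parameter, for translation mixtures with dependent labels. Eldar et al.\ (2020) proved uniqueness and sensitivity bounds for uncorrelated sources observed with unknown sensor gains. We are not aware of minimax results for merging locations when the common component is nonparametric.

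We fix $k$, require gaps of at least $\Delta$, and assume that the membership probabilities are linearly independent functions of a covariate excluded from the index. Besides smoothness, we assume that $G$ has \emph{moment order} $m$: a signed mixture of a few shifts of $G$ stably determines the first $m$ moments of the shifts. A relative error of order $\min\{1,n^{-1/2}\Delta^{-\lambda}\}$ then corresponds to the resolution threshold $n^{-1/(2\lambda)}$. When $m\ge k+1$ and all gaps are of order $\Delta$, the exponent is $k+1$. Our main finding is that this configuration stops being the worst at five clusters. First, for $m=k+1$ the worst-case exponent is exactly $\max\{k+1,2k-3\}$. Second, for $m\ge2k-1$ we determine it for $k\le6$, and it is fractional for five and six clusters. Third, for every $m$ its excess over $k+1$ is unbounded in $k$.

The proofs use the two-point method (Tsybakov, 2009) and minimum distance estimation (Wolfowitz, 1957). They also borrow two ideas from signal processing: the cross relation between channels (Xu et al., 1995) and the recovery of locations as eigenvalues (Roy and Kailath, 1989). The new steps are a reduction to a linear problem that works in both directions, and the analysis of that problem for intercepts spaced at several scales.

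Section 2 specifies the model and the risks. Section 3 states the bounds, and Section 4 describes the configurations behind them. Section 5 discusses their scope and the cases left open.

\section{Modeling Cluster Intercepts and Cluster Membership}

Let $Y$ be a response, $X$ a $p\times1$ covariate vector with $p\ge2$, and $C\in\{1,\dots,k\}$ a latent cluster variable with known $k\ge2$. The data are $n$ independent copies of $(X,Y)$.

\subsection{The CID Model with Cluster-Specific Intercepts}

In the CID model, $Y$ has distribution function $G(y,\gamma_\ell^\top(1,x^\top)^\top)$ given $X=x$ and $C=\ell$. The first two entries of $\gamma_1$ are normalized to $0$ and $1$. The membership probabilities are unknown functions of a few linear combinations of $x$.

Write $X=(\bar X^\top,W)^\top$, with density $f_X$ on $\mathcal X=[-1,1]^{p-1}\times[0,1]$. We take $\gamma_\ell=(a_\ell,\beta^\top,0)^\top$ and $\Pr(C=\ell\mid X)=\pi_\ell(W)$. The observable conditional distribution is
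\begin{equation}\label{model}
F_\theta(y\mid x)=\sum_{\ell=1}^k\pi_\ell(w)\,G\big(y,a_\ell+\beta^\top\bar x\big),\qquad 0=a_1\le\dots\le a_k\le1,\quad\beta_1=1 .
\end{equation}
All of $\theta=(a,\beta,G,\pi,f_X)$ is unknown. The smallest gap between intercepts is the separation $D_\gamma$ of Teng and Chiang (2025). If $\pi$ were constant, the sum in (\ref{model}) could be absorbed into $G$. We work in the opposite, favorable situation in which $\pi_1,\dots,\pi_k$ are linearly independent.

\subsection{Moment Order and Minimax Risk}

For a finitely supported signed measure $\rho$, define
\[
\|\rho\|_{G,\beta}=\sup_{y,\mathcal R}\Big|\int_{\mathcal R}\int G\big(y,\beta^\top\bar x+t\big)\,\rho(dt)\,d\bar x\Big|,
\]
where $\mathcal R$ ranges over rectangles in $[0,1]^{p-1}$. We say that $G$ has \emph{moment order} $m$, with constant $M$, if
\begin{equation}\label{order}
\max_{0\le j\le m}\Big|\int t^j\rho(dt)\Big|\le M\|\rho\|_{G,\beta}
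\quad\text{whenever $\rho$ has at most $2k$ atoms, all in $[-1,1]$.}
\end{equation}
This is a quantitative form of strong identifiability. The moments of such a $\rho$ up to order $2k-1$ control every higher moment, so $m=2k-1$ is the strongest version apart from the value of $M$. A normal response whose mean has a positive derivative in the index has every order. A binomial response with $m$ trials and a linear success probability has order $m$. Both examples are verified in Lemma \ref{lem:ex}.

Let $\Theta(m,\Delta)$ be the set of parameters satisfying assumptions A1--A5 of Appendix \ref{app:ass}. These require gaps of at least $\Delta$, Lipschitz $G$ and $\pi$, a smooth positive $f_X$, linear independence of the $\pi_\ell$, and (\ref{order}), all with one constant $M$. With $\Pi(w)=\int_0^w\pi(t)\,dt$ and $\|\cdot\|$ the maximum norm, the losses are
\[
\mathcal L_1(\widehat\theta,\theta)=\min\big\{1,\|\widehat a-a\|/\Delta\big\},\qquad
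\mathcal L_2(\widehat\theta,\theta)=\sup_w\|\widehat\Pi(w)-\Pi(w)\| .
\]
The minimax risks are $\inf_{\widehat\theta}\sup_{\theta\in\Theta(m,\Delta)}\E_\theta\mathcal L_i(\widehat\theta,\theta)$, $i=1,2$.

We call $\lambda$ a \emph{lower exponent} if, for every sufficiently large $M$, both risks are at least a positive constant times
\begin{equation}\label{rate}
\min\big\{1,\;n^{-1/2}\Delta^{-\lambda}\big\}
\end{equation}
for all $n\ge1$ and all sufficiently small $\Delta>0$. An \emph{upper exponent} is defined by the reverse inequality. A number with both properties is the \emph{separation exponent} $\lambda_{k,m}$. The risks then tend to zero if and only if $\Delta/n^{-1/(2\lambda_{k,m})}\to\infty$.

\section{Minimax Bounds and Separation Exponents}

The assumptions, technical lemmas and proofs are collected in the Appendix. Constants may depend on $k$, $m$, $p$ and $M$, but not on $n$ or $\Delta$.

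\subsection{Lower Bounds}

For an integer $u\ge0$ with $2u^2\le k-2$, define
\begin{equation}\label{lamu}
\lambda_k(u)=k+1+u-\frac{u(2u+1)}{k-u(2u-1)} .
\end{equation}
The integer $u$ counts the intercepts that are placed away from the main group.

\begin{thm}\label{thm:low}
Under assumptions A1--A5, the following hold for every integer $u\ge0$ with $2u^2\le k-2$.
\begin{itemize}
\item[(i)] For every $m$, $\lambda_k(u)$ is a lower exponent. The value $\lambda_k(0)=k+1$ remains one under the restriction $a_k\le M\Delta$.
\item[(ii)] If $u\ge1$ and $m\le k+u$, then $2k-2u^2-u$ is a lower exponent.
\item[(iii)] If $m\le k$, $M$ is large and $\Delta$ is small, then $\Theta(m,\Delta)$ contains two parameters with the same observable distribution for which both losses exceed a constant independent of $\Delta$.
\end{itemize}
\end{thm}
\begin{proof}
See Appendix \ref{app:low}.
\end{proof}

Since (\ref{model}) is a submodel, these bounds apply to the full CID model. If $\Delta\to0$ and $\sqrt n\Delta\to\infty$, then part (i) shows that $\sqrt n\sup_\theta\E_\theta\|\widehat a-a\|\to\infty$ for every estimator. In particular, no estimator attains the oracle rate uniformly at separations of order $\sqrt{\log n/n}$. At such separations the membership probabilities cannot even be estimated uniformly consistently.

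\begin{rem}
The proof keeps $\beta$ and $f_X$ fixed. In part (i) it uses finite mixtures of shifts of any reference function $G_0$ satisfying assumptions B1--B2. One may take the function $\Phi\{(y-(v+5)^{3/5})/\sigma\}$ from the simulations of Teng and Chiang (2025), or a binomial family if a bounded response is required. With $G_0(y,v)=\Phi(y-v)$, the bound holds within the linear model $Y=a_C+X_1+\varepsilon$ with an unknown error density.
\end{rem}

\subsection{Minimum Distance Estimation}

Define the criterion
\begin{equation}\label{md}
\textsc{md}(\theta)=\sup_{\varphi,\mathcal R,y}\bigg|\frac1n\sum_{i=1}^n\frac{I(X_i\in\mathcal R)}{\varphi(X_i)}\big\{I(Y_i\le y)-F_\theta(y\mid X_i)\big\}\bigg|,
\end{equation}
where $\mathcal R$ ranges over rectangles in $\mathcal X$ and $\varphi$ over densities satisfying A3. Let $\widehat\theta$ minimize $\textsc{md}$ over $\Theta(m,0)$ to within $1/n$. The fitted intercepts are not required to be separated, so $\widehat\theta$ does not depend on $\Delta$.

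\begin{thm}\label{thm:up}
Under assumptions A1--A5, $\E_\theta\mathcal L_1(\widehat\theta,\theta)$ and $\E_\theta\mathcal L_2(\widehat\theta,\theta)$ are at most a constant times (\ref{rate}), uniformly over $\theta\in\Theta(m,\Delta)$, in each of the following cases:
\begin{itemize}
\item[(i)] $m\ge k+1$, $a_k\le M\Delta$ and $\lambda=k+1$;
\item[(ii)] $m\ge k+1$ and $\lambda=\max\{k+1,2k-3\}$;
\item[(iii)] $m\ge2k-1$, $k\ge4$ and $\lambda=3k/2-1$;
\item[(iv)] $m\ge2k-1$ and $(k,\lambda)=(5,25/4)$ or $(6,37/5)$.
\end{itemize}
\end{thm}
\begin{proof}
See Appendix \ref{app:up}.
\end{proof}

\subsection{Exact Exponents}

\begin{thm}\label{thm:exact}
Under assumptions A1--A5,
\[
\lambda_{k,k+1}=\max\{k+1,\,2k-3\}\quad\text{for every }k\ge2 .
\]
For $m\ge2k-1$ and $k=2,\dots,6$, the values of $\lambda_{k,m}$ are $3$, $4$, $5$, $25/4$ and $37/5$. For every $m$, there is a lower exponent equal to $k+\sqrt{k/2}-O(k^{1/4})$ as $k\to\infty$.
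\end{thm}
\begin{proof}
See Appendix \ref{app:exact}.
\end{proof}

Table \ref{tab} collects the results. Since $\lambda_k(1)=k+2-3/(k-1)$, unequal gaps are strictly harder than comparable gaps for every $k\ge5$ and every $m\ge k+1$. By Theorems \ref{thm:low}(ii) and \ref{thm:up}(ii), the lower and upper exponents are both $(2-o(1))k$ as long as $1\le m-k=o(\sqrt k)$. These limits concern the exponents; each risk bound is for fixed $k$.

\begin{table}[ht]
\centering
\caption{Separation exponents under assumptions A1--A5. The resolution threshold is $n^{-1/(2\lambda)}$.}\label{tab}
\small
\begin{tabular}{lcccccl}
\toprule
Number of clusters $k$&2&3&4&5&6&$k\ge7$\\
\midrule
All gaps of order $\Delta$, $m\ge k+1$&3&4&5&6&7&$k+1$\\
Worst case, $m\ge2k-1$&3&4&5&$25/4$&$37/5$&bounds $\max_u\lambda_k(u)$ and $3k/2-1$\\
Worst case, $m=k+1$&3&4&5&7&9&$2k-3$\\
\bottomrule
\end{tabular}
\end{table}

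\section{Construction of the Hard Configurations}

This section explains the ideas that the Appendix makes precise.

\subsection{Reduction to a Linear Problem}

Let $e_a(z)=(e^{a_1z},\dots,e^{a_kz})^\top$. Replacing $G$ by a mixture of its shifts multiplies this vector of moment generating functions by a common factor $\Psi(z)$. Replacing $\pi$ by $T^\top\pi$ recombines its entries. Two intercept vectors $a$ and $\tilde a$ are therefore hard to distinguish when $\Psi e_a\approx Te_{\tilde a}$ for some $\Psi$ and $T$. Differentiation in $z$ gives
\begin{equation}\label{lin}
K(z)e_a(z)\approx Be_a(z),\qquad K=\Psi'/\Psi,\quad B=T\diag(\tilde a)T^{-1}-\diag(a).
\end{equation}
This relation is linear in $(K,B)$, and $\tilde a$ is recovered as the spectrum of $\diag(a)+B$. A scalar matrix $B$ only translates all intercepts. Both the upper and the lower bounds depend on how accurately (\ref{lin}) can hold for a matrix far from scalar.

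\subsection{Two-Scale Configurations}

For a small $s>0$ and $\partial=d/dt$, we place the intercepts at the zeros of
\begin{equation}\label{Q}
Q(t)=(1-\partial)^u\prod_{j=1}^k(t-js),
\end{equation}
translated and multiplied by a factor $D$ of order $\Delta/s$. Of these zeros, $k-u$ form a group with gaps of order $s$. The other $u$ approach the zeros of a Laguerre polynomial.

The series $K(z)=(1-z)^{-1}$ and its first $u-1$ derivatives cancel factors of $(1-\partial)^u$. As a result, the rows of (\ref{lin}) belonging to the main group nearly hold for $u$ orders beyond what interpolation provides. A polynomial correction to $K$ of degree $u(2u-1)$ repairs the remaining rows. This degree must stay below the size of the main group, which limits $u$ to about $\sqrt{k/2}$.

For five clusters and $m\ge9$, the resulting least favorable configuration has four intercepts with gaps of order $\Delta$ and a fifth at a distance of order $\Delta^{3/4}$. For $m=k+1$ and $k\ge5$, it has $k-1$ crowded intercepts and one at a fixed distance.

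\section{Discussion}

With an unknown common distribution function and five or more clusters, the difficulty of unsupervised estimation cannot be read from evenly crowded clusters. Moving a few intercepts away from the rest can raise the required sample size by a power of $1/\Delta$. Under assumptions A1--A5 with $m\ge2k-1$, the thresholds are $n^{-1/6}$ for two clusters and $n^{-2/25}$ for five. These are the numbers of clusters selected in the data analyses of Teng and Chiang (2025). The thresholds are worst-case statements and do not show that any particular fitted model is inaccurate.

The upper bounds use the exclusion of $W$ from the index and knowledge of $k$, $m$ and $M$. Without the exclusion the lower bounds persist, but we have not shown that they are attained. The estimator defined by (\ref{md}) serves to establish attainability, and we make no claim about its computation.

For $k\ge7$ and $m\ge2k-1$, our bounds do not meet. We do not know whether the excess over $k$ is of order $\sqrt k$ or larger. The same is true of the exact exponents for most orders between $k+1$ and $2k-1$. Lemmas \ref{lem:lin} and \ref{lem:two} show how further bounds for the linear relation (\ref{lin}) would translate into risk bounds.

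\appendix
\section{Appendix}

\subsection{Notation}

Vectors carry the maximum norm and matrices the induced norm. We write $A_a=\diag(a)$, $I_k$ for the identity matrix and $1_k$ for the vector of ones. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $k$, $m$, $p$ and $G_0$. In the upper bounds they may also depend on $M$. For distinct nodes $b_1,\dots,b_k$, the Lagrange basis polynomials are $L_1,\dots,L_k$.

Power series are formal and real. For a series or vector of series $R(z)$, let $|R|_j$ be the largest absolute value among the coefficients of $z^0,\dots,z^j$. Then $|R_1R_2|_j\le(j+1)|R_1|_j|R_2|_j$. If $\Psi(0)=1$ and $|\Psi|_j\lesssim1$, then $|1/\Psi|_j\lesssim1$.

For $K(z)=\sum_iK_iz^i$ and a polynomial $f$, put $K(\partial)f=\sum_iK_if^{(i)}$. Checking the case $K=z^i$ gives, for polynomials $f$ and $q$,
\begin{equation}\label{id}
f(\partial_z)\{K(z)e^{\alpha z}\}\big|_{z=0}=[K(\partial)f](\alpha),\qquad
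K(\partial)[qf]=\sum_{j\ge0}\frac{q^{(j)}}{j!}\,K^{(j)}(\partial)f .
\end{equation}

\subsection{Assumptions}\label{app:ass}

Let $\omega$ be the sum of Lebesgue measure and counting measure on the integers. The class $\Theta(m,\Delta)$ is defined by (\ref{model}) and the following conditions.
\begin{itemize}
\item[A1.] $a_1=0$, $a_k\le1$, $a_{\ell+1}-a_\ell\ge\Delta$ for $\ell<k$, $\beta_1=1$ and $\|\beta\|\le M$.
\item[A2.] Each $G(\cdot,v)$ has an $\omega$-density. Each $G(y,\cdot)$ and each $\pi_\ell$ is $M$-Lipschitz.
\item[A3.] $f_X\ge1/M$ on $\mathcal X$, and its partial derivatives of orders $0,\dots,p$ are continuous and bounded by $M$.
\item[A4.] The smallest eigenvalue of $\int_0^1\pi(w)\pi(w)^\top dw$ is at least $1/M$.
\item[A5.] Inequality (\ref{order}) holds.
\end{itemize}
The lower bounds are built from a conditional distribution function $G_0$ with the following properties.
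\begin{itemize}
\item[B1.] $G_0(y,\cdot)$ is Lipschitz uniformly in $y$. Its $\omega$-density $g_0(y,v)$ is smooth in $v\in[-1,3]$. With the supremum and infimum over that interval and $0/0=0$,
\[
\int\frac{\sup_v|\partial_v^jg_0(y,v)|^2}{\inf_vg_0(y,v)}\,\omega(dy)<\infty,\qquad 0\le j<k^2 .
\]
\item[B2.] For $\beta=(1,0,\dots,0)^\top$, the inequality in (\ref{order}) holds for $G_0$, with some constant, for all $\rho$ with at most $2k^2$ atoms, all in $[-1,2]$.
\end{itemize}

\subsection{Technical Lemmas}

\begin{aplemma}\label{lem:ex}
Assumptions B1--B2 hold for every $m$ if $G_0(y,v)=\Phi\{(y-\mu(v))/\sigma\}$, where $\mu$ is Lipschitz on $\mathbb R$ and smooth with $\mu'>0$ on $[-1,3]$. They hold for a given $m$ if $G_0(\cdot,v)$ is binomial with at least $m$ trials and success probability $(v+2)/6$ on $[-1,3]$, extended by constants.
\end{aplemma}
\begin{proof}
In the binomial case B1 is immediate. The functions $G_0(y,\cdot)$ span a space containing the polynomials of degree at most $m$ on $[-1,3]$. The map $f\mapsto\int_0^1f(x_1+\cdot)\,dx_1$ is a bijection of those polynomials. Thus each $t^j$, $j\le m$, is a fixed linear combination of the functions $\int_0^1G_0(y,x_1+t)\,dx_1$ on $[-1,2]$, which gives B2.

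In the normal case, $g_0$ is bounded below by a multiple of $e^{-y^2/(2\sigma^2)-c|y|}$. Its derivatives in $v$ are bounded in absolute value by multiples of $e^{-y^2/(2\sigma^2)+c|y|}$. This gives B1.

For B2, write $\rho$ in Newton form as $\sum_{i\le2k^2}c_i[t_1,\dots,t_i]$, where brackets denote divided-difference functionals. Its moments up to order $m$ are $O(\|c\|)$. The seminorm of this expression extends continuously to repeated nodes, so by compactness it suffices to show that it is positive when $\|c\|=1$. If it vanished, shrinking the rectangle to $x_1=0$ would give a nonzero finitely supported distribution annihilating every $G_0(y,\cdot)$. Its image under $\mu$ would be a nonzero finitely supported distribution whose convolution with the normal density is zero. This is impossible, because the Fourier transform of that density has no zeros.
\end{proof}

\begin{aplemma}\label{lem:eig}
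Let $a_1<\dots<a_k$ have gaps of at least $\Delta$. Let $H$ be a real matrix with $\|H\|\le\tau\Delta$, where $\tau$ is below a small constant depending on $k$. Then $A_a+H$ has real eigenvalues $\xi_1<\dots<\xi_k$ with $\|\xi-a\|\le\tau\Delta$. Exactly one matrix $T$ satisfies $(A_a+H)T=TA_\xi$ and $T1_k=1_k$, and
\[
T=I_k+O(\tau),\qquad(\xi_j-a_\ell)T_{\ell j}=H_{\ell j}+O(\tau^2\Delta).
\]
\end{aplemma}
\begin{proof}
By Gershgorin's theorem, each of the disjoint discs of radius $\tau\Delta$ about the $a_\ell$ contains exactly one eigenvalue. It is real by conjugate symmetry. If $v$ is a unit eigenvector for $\xi_j$, then $(\xi_j-a_\ell)v_\ell=(Hv)_\ell$ gives $|v_\ell|\le2\tau$ for $\ell\ne j$. The eigenvectors therefore form a matrix $T_0=I_k+O(\tau)$. Every solution of $(A_a+H)T=TA_\xi$ is $T_0\diag(c)$, and $T1_k=1_k$ forces $c=T_0^{-1}1_k=1_k+O(\tau)$. The last formula is an entry of $TA_\xi-A_aT=HT$.
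\end{proof}

\begin{aplemma}\label{lem:lin}
Let $a$ satisfy A1 with $\Delta>0$, and suppose that one of the cases of Theorem \ref{thm:up} applies. If a series $K$ and a matrix $B$ satisfy $|Ke_a-Be_a|_{m-1}\le\eta$, then $\|B-K_0I_k\|\lesssim\eta\Delta^{1-\lambda}$.
\end{aplemma}
\begin{proof}
Subtracting $K_0$ from $K$ and $K_0I_k$ from $B$, we may assume $K_0=0$. Put $D=a_k$, $b=a/D$ and $s=\Delta/D$, so that $\Delta\le D\le1$ and the gaps of $b$ are at least $s$. Replace $K(z)$ by $K(z/D)$. By (\ref{id}), every polynomial $f$ of degree $d\le m-1$ with bounded coefficients satisfies
\begin{equation}\label{test}
[K(\partial)f](b_\ell)=\sum_jB_{\ell j}f(b_j)+O(\eta D^{-d}).
\end{equation}

The vector $b$ lies in the compact set $\{0=b_1\le\dots\le b_k=1\}$. It therefore suffices to prove the bound for $b$ in a neighborhood of an arbitrary point $b^*$ of this set. Let $Q(t)=\prod_\ell(t-b_\ell)$ and $P(t)=\prod_\ell(t-b^*_\ell)$. Let $r$ and $r_0$ be the largest and smallest multiplicities of the zeros of $P$. Since $0$ and $1$ are both zeros, $r+r_0\le k$. Near $b^*$ the coefficients of $L_j$ are $O(s^{1-r})$, so (\ref{test}) gives
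\begin{equation}\label{Bk}
\|B\|\lesssim s^{1-r}\Big(\max_{i<k}|K_i|+\eta D^{1-k}\Big).
\end{equation}

Let $V_d$ be the space of polynomials of degree at most $d$ that vanish at zero. For a zero $\alpha$ of $P$, an integer $i\ge0$ below its multiplicity, and $j\ge0$, define
\[
\phi_{\alpha ij}(t)=t^jP^{(i)}(\alpha+t)\in V_{k+j}.
\]
We claim that if $k\le d\le m-1$ and a family of these polynomials with $j\le d-k$ spans $V_d$, then near $b^*$
\begin{equation}\label{span}
\|B\|\lesssim\eta\,s^{1-r}\max D^{-k-j}s^{-i},
\end{equation}
where the maximum is over the family.

To prove the claim, put $\mathcal K\phi=[K(\partial)\phi](0)$. Taking $f=(t-b_\ell)^jQ$ in (\ref{test}) gives $\mathcal K[t^jQ(b_\ell+t)]=O(\eta D^{-k-j})$. Form $i!$ times the divided difference of $t^jQ(b_\ell+t)$ over $i+1$ nodes $b_\ell$ near $\alpha$. The result lies in $V_{k+j}$ and tends to $\phi_{\alpha ij}$ as $b\to b^*$. Its image under $\mathcal K$ is $O(\eta D^{-k-j}s^{-i})$. Near $b^*$, each monomial $t,\dots,t^d$ is a combination of these polynomials with bounded coefficients. Since $\mathcal Kt^i=i!K_i$, (\ref{span}) follows from (\ref{Bk}). We apply the claim to three families.

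\emph{Cases (i) and (ii).} The $k$ polynomials $\phi_{\alpha i0}$ span $V_k$. Indeed, a functional on $V_k$ has the form $\phi\mapsto\sum_{i=1}^kc_i\phi^{(i)}(0)$. If it annihilates them, then $\sum_ic_iP^{(i)}$ is divisible by $P$ and has degree below $k$. It is therefore zero, and $c=0$. Hence
\begin{equation}\label{b1}
\|B\|\lesssim\eta D^{-k}s^{2-2r}\le\eta\min\big\{\Delta^{-\max\{k,2r-2\}},\;D^{k-4}\Delta^{4-2k}\big\},
\end{equation}
where we used $\Delta\le D\le1$ and $r\le k-1$. This proves case (ii). It also proves case (i), in which $s\ge1/M$.

\emph{Case (iii).} Let $\alpha$ have multiplicity $r_0$, and put
\[
P_1(t)=P(t)/t,\qquad P_2(t)=\{P(1+t)+cP^{(r_0-1)}(\alpha+t)\}/t .
\]
The zeros of $P_1$ lie in $[0,1]$. The polynomial $P(1+t)$ has no positive zero, and $P^{(r_0-1)}(\alpha+t)$ has a simple zero at $0$. Thus $P_1$ and $P_2$ are coprime for all but finitely many $c$. Since $\deg P_2\le\deg P_1=k-1$, every polynomial of degree at most $2k-3$ equals $q_1P_1+q_2P_2$ with $\deg q_1,\deg q_2\le k-2$. So $V_{2k-2}$ is spanned by polynomials $\phi_{\alpha'ij}$ with $i\le r_0-1$ and $j\le k-2$. By (\ref{span}),
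\[
\|B\|\lesssim\eta D^{2-2k}s^{2-r-r_0}\le\eta D^{-k}\Delta^{2-k}.
\]
Use this bound when $D\ge\Delta^{1/2}$ and (\ref{b1}) otherwise. Both give $\eta\Delta^{2-3k/2}$.

\emph{Case (iv).} If $r\le k-2$ and $k\le6$, then (\ref{b1}) gives $\eta\Delta^{-k}$, which suffices. If $r=k-1$, then $P=t^{k-1}(t-1)$ or $P=t(t-1)^{k-1}$. The two families $\phi_{\alpha ij}$ correspond up to sign under $t\mapsto-t$, so we treat the first. For $1\le h\le k-1$, we show that the $k+h-1$ polynomials
\[
P^{(i)}(t)\quad(1\le i\le k-1-h),\qquad t^jP(t),\quad t^jP(1+t)\quad(0\le j<h)
\]
are linearly independent, and hence span $V_{k+h-1}$.

Suppose that $\phi+q_1P(t)+q_2P(1+t)=0$, where $\phi$ is a combination of the listed derivatives and $\deg q_1,\deg q_2<h$. Both $\phi$ and $P$ are divisible by $t^h$, whereas $P(1+t)=t(1+t)^{k-1}$. Hence $q_2=ct^{h-1}$. Reduction modulo $P$ gives $\phi=-c\chi$, where $\chi$ is the remainder of $t^h(1+t)^{k-1}$. Because $t^k\equiv t^{k-1}$, the polynomial $\chi$ is nonzero and has nonnegative coefficients. On the other hand, integration by parts gives
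\[
\int_0^\infty e^{-kt}P^{(i)}(t)\,dt=k^i\int_0^\infty e^{-kt}P(t)\,dt=0,\qquad 0\le i\le k-1 .
\]
Thus $c\int_0^\infty e^{-kt}\chi(t)\,dt=0$, so $c=0$. Then $\phi=0$ and $q_1=0$. The derivatives have distinct degrees, which proves independence.

Now (\ref{span}) yields
\begin{equation}\label{b3}
\|B\|\lesssim\eta D^{-k}s^{2-k}\big(s^{h+1-k}+D^{1-h}\big)=\eta\big(D^{k-3-h}\Delta^{h+3-2k}+D^{-1-h}\Delta^{2-k}\big).
\end{equation}
The following choices cover every $D$.
\begin{center}
\begin{tabular}{clll}
\toprule
$k$&Range of $D$&Source&Order of the bound on $\|B\|/\eta$\\
\midrule
5&$D\le\Delta^{3/4}$&(\ref{b1})&$D\Delta^{-6}$\\
5&$D\ge\Delta^{3/4}$&(\ref{b3}), $h=2$&$\Delta^{-5}+D^{-3}\Delta^{-3}$\\
6&$D\le\Delta^{4/5}$&(\ref{b1})&$D^2\Delta^{-8}$\\
6&$\Delta^{4/5}\le D\le\Delta^{3/5}$&(\ref{b3}), $h=2$&$D\Delta^{-7}+D^{-3}\Delta^{-4}$\\
6&$D\ge\Delta^{3/5}$&(\ref{b3}), $h=3$&$\Delta^{-6}+D^{-4}\Delta^{-4}$\\
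\bottomrule
\end{tabular}
\end{center}
The last column is $O(\Delta^{-21/4})$ for $k=5$ and $O(\Delta^{-32/5})$ for $k=6$.
\end{proof}

\begin{aplemma}\label{lem:lag}
Let $u\ge1$ and $2u^2\le k-2$. Put $r=k-u$ and $N=u(2u-1)$, so that $N\le r-2$. For small $s>0$, the polynomial (\ref{Q}) has bounded real zeros $b_1<\dots<b_k$, with all gaps $\gtrsim s$ and $b_2-b_1\asymp s$. There are a series $K$ and a matrix $B$ such that
\[
\|B\|\asymp|B_{12}|\asymp|B_{22}-B_{11}|\asymp s^{1-r},
\]
and $R=Ke_b-Be_b$ satisfies
\[
|R|_{k-1}=0,\qquad|R|_{k+u-1}\lesssim s^{r-N},\qquad|R|_{k^2}\lesssim1 .
\]
\end{aplemma}
\begin{proof}
\emph{Step 1: the zeros.} As $s\to0$, $Q$ tends to
\[
P(t)=(1-\partial)^ut^k=(-1)^ue^t\,\partial^u(e^{-t}t^k)=t^rU(t).
\]
Here $U$ has degree $u$ and is a multiple of a generalized Laguerre polynomial. Repeated use of Rolle's theorem on $[0,\infty]$ shows that it has $u$ simple positive zeros $\alpha_1<\dots<\alpha_u$. With $q_0(x)=\prod_{j=1}^k(x-j)$, we also have
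\[
s^{-r}Q(sx)=\sum_{i=0}^u\binom ui(-1)^is^{u-i}q_0^{(i)}(x)\longrightarrow(-1)^uq_0^{(u)}(x).
\]
The limit has $r$ simple real zeros. Simple real zeros persist under small real perturbations. Hence $b_1,\dots,b_r$ are $O(s)$ with gaps of order $s$, and $b_{r+\ell}\to\alpha_\ell$. In particular, $|Q'(b_j)|\asymp s^{r-1}$ for $j\le r$, and $|Q'(b_j)|\asymp1$ for $j>r$.

\emph{Step 2: the series.} We seek $K(z)=(1-z)^{-1}+\sum_{i=1}^N\zeta_iz^i$, with bounded $\zeta$, such that
\begin{equation}\label{far}
[K^{(j)}(\partial)Q](b_{r+\ell})=0,\qquad1\le\ell\le u,\quad0\le j<u .
\end{equation}
This linear system has a bounded right-hand side. Its entry in row $(\ell,j)$ and column $i$ is $\partial^i[t^jQ(b_{r+\ell}+t)]$ at $t=0$. Bounded solutions exist for small $s$ if the limiting matrix has independent rows.

A relation between the limiting rows gives polynomials $q_\ell$ of degree below $u$ such that $\phi(t)=\sum_\ell q_\ell(t)P(\alpha_\ell+t)$ has vanishing derivatives of orders $1,\dots,N$ at zero. Also $\phi(0)=0$. Now
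\[
\frac{\phi(t)}t=\sum_{\ell=1}^u\frac{q_\ell(t)U(\alpha_\ell+t)}{t}\,(\alpha_\ell+t)^r ,
\]
and each fraction on the right is a polynomial of degree at most $2u-2$. Expand it in powers of $\alpha_\ell+t$ and put $d=r+2u-2$. Then $\phi(t)/t=\Lambda[(\alpha+t)^d]$, where $\Lambda$ is a linear combination of the derivatives in $\alpha$ of orders $0,\dots,2u-2$ at $\alpha_1,\dots,\alpha_u$. Moreover, $\Lambda$ has all coefficients zero only if every $q_\ell$ is zero.

The coefficients of $t^0,\dots,t^{N-1}$ in $\phi(t)/t$ vanish, and $N\le d$. Hence $\Lambda$ annihilates $\alpha^{d-N+1}f(\alpha)$ whenever $\deg f<N$. Since $N=u(2u-1)$ and no $\alpha_\ell$ is zero, Hermite interpolation shows that these functions realize arbitrary derivatives of orders $0,\dots,2u-2$ at the $u$ points. Thus all coefficients of $\Lambda$ vanish, and the rows are independent.

\emph{Step 3: the residual.} Define $B_{\ell j}=[K(\partial)L_j](b_\ell)$. For $i\ge0$, write $t^i=qQ+f$ with $\deg f<k$. Since $f=\sum_jb_j^iL_j$, (\ref{id}) shows that $i!$ times the coefficient of $z^i$ in $R_\ell$ equals
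\[
[K(\partial)(qQ)](b_\ell)=\sum_{j\le i-k}\frac{q^{(j)}(b_\ell)}{j!}\,[K^{(j)}(\partial)Q](b_\ell).
\]
This is zero for $i<k$ and bounded for $i\le k^2$. For $i<k+u$, only $j<u$ occurs, and the sum vanishes for $\ell>r$ by (\ref{far}). For $\ell\le r$, the term $(1-z)^{-1}$ contributes to $[K^{(j)}(\partial)Q](b_\ell)$ the amount
\[
j!\,\Big[(1-\partial)^{u-1-j}\prod_{i'=1}^k(t-i's)\Big]_{t=b_\ell}=O(s^{k-u+1})=O(s^{r+1}).
\]
The polynomial part contributes $O(s^{r-N})$, because $Q^{(i')}(b_\ell)=O(s^{r-i'})$ for $i'\le r$. This proves the three bounds on $R$.

\emph{Step 4: the matrix.} We have $B_{\ell j}Q'(b_j)=[K(\partial)\{Q/(t-b_j)\}](b_\ell)$, which is bounded. Hence $\|B\|\lesssim s^{1-r}$. For $\ell,j\le r$, the polynomial $Q/(t-b_j)$ tends to $P/t$ and $b_\ell$ tends to zero. The derivatives of $P/t$ of order at most $N\le r-2$ vanish at zero, so the contribution of $\zeta$ tends to zero. Using $\sum_if^{(i)}(0)=\int_0^\infty e^{-t}f(t)\,dt$ and integrating by parts $u$ times, we obtain
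\[
B_{\ell j}Q'(b_j)\longrightarrow\int_0^\infty e^{-t}\frac{P(t)}t\,dt=\int_0^\infty(\partial^ut^{-1})\,e^{-t}t^k\,dt=(-1)^uu!\,(r-1)!\ne0 .
\]
Thus $|B_{\ell j}|\asymp s^{1-r}$ for $\ell,j\le r$. Since $Q'(b_1)$ and $Q'(b_2)$ have opposite signs, so do $B_{11}$ and $B_{22}$.
\end{proof}

\begin{aplemma}\label{lem:two}
Let $G_0$ satisfy B1--B2. Put $J=k^2-1$; if every $g_0(y,\cdot)$ is a polynomial on $[-1,3]$, $J$ may instead be any positive integer bounding their degrees. Suppose that for each small $\Delta$ there are $a$, $K$, $B$ and $\eta\lesssim1$ with
\begin{gather*}
a_1=0,\qquad a_2\lesssim\Delta,\qquad a_{\ell+1}-a_\ell\ge2\Delta,\qquad a_k\le\tfrac12,\\
\|B\|=\Delta,\qquad|B_{12}|\gtrsim\Delta,\qquad\max_\ell|B_{\ell\ell}-B_{11}|\gtrsim\Delta,\qquad|Ke_a-Be_a|_{J-1}\le\eta .
\end{gather*}
Then, for large $M$, both minimax risks are $\gtrsim\min\{1,(\sqrt n\,\eta)^{-1}\}$. If $\eta=0$, the two parameters used in the proof have the same observable distribution.
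\end{aplemma}
\begin{proof}
\emph{Step 1: the second intercept vector.} Let $0<\tau\le\tau_0$, where $\tau_0$ is a small constant. Apply Lemma \ref{lem:eig} with $H=\tau B$, and put $\tilde a=\xi-\xi_11_k$. Then $\tilde a$ satisfies A1. The last formula of that lemma gives $\xi_\ell-a_\ell=\tau B_{\ell\ell}+O(\tau^2\Delta)$ and $\xi_2T_{12}=\tau B_{12}+O(\tau^2\Delta)$. Hence
\begin{equation}\label{sep}
\|\tilde a-a\|\gtrsim\tau\Delta,\qquad|T_{12}|\gtrsim\tau .
\end{equation}
The first row of $Ke_a-Be_a$ shows that $|K|_{J-1}\lesssim1$. Let $\Psi=\exp(\tau\int_0^zK)$ and $S=\Psi e_a-Te_\xi$. Then $S(0)=0$ and
\[
S'=(A_a+\tau B)S+\tau\Psi\,(Ke_a-Be_a).
\]
Induction on the coefficients gives $|S|_J\lesssim\tau\eta$. Therefore
\begin{equation}\label{close}
\big|e^{-\xi_1z}\Psi e_a-Te_{\tilde a}\big|_J\lesssim\tau\eta .
\end{equation}

\emph{Step 2: the two models.} In both, $X$ is uniform and $\beta=(1,0,\dots,0)^\top$. Take the linearly independent functions
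\[
\pi_\ell(w)=\frac1{2k}+\frac12\binom{k-1}{\ell-1}w^{\ell-1}(1-w)^{k-\ell}.
\]
Put $\tilde\pi=T^\top\pi$, $\varpi=1_k/k$ and $\tilde\varpi=T^\top\varpi$. These are probability vectors, because $T1_k=1_k$ and $T=I_k+O(\tau)$. Define
\[
G(y,v)=\sum_j\tilde\varpi_jG_0(y,v+\tilde a_j),\qquad\tilde G(y,v)=\sum_j\varpi_jG_0(y,v+a_j).
\]
Let $\theta$ have components $(a,G,\pi)$ and $\tilde\theta$ have components $(\tilde a,\tilde G,\tilde\pi)$. Assumptions A1--A4 hold for large $M$. For A5, note that $\|\rho\|_{G,\beta}=\|\rho*\nu\|_{G_0,\beta}$ with $\nu=\sum_j\tilde\varpi_j\delta_{\tilde a_j}$. By B2 this controls the moments of $\rho*\nu$ up to order $m$. Division by the moment generating function of $\nu$ then controls those of $\rho$. The same argument applies to $\tilde G$.

By (\ref{sep}) and the linear independence of $\Pi_1,\dots,\Pi_k$, we have $\mathcal L_i(\tilde\theta,\theta)\gtrsim\tau$ for $i=1,2$.

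\emph{Step 3: the statistical distance.} The conditional densities differ by $\int g_0(y,x_1+t)\,\rho_w(dt)$. Here $\rho_w$ is supported on the at most $k^2$ points $a_\ell+\tilde a_j\in[0,2]$, and
\[
\int e^{tz}\rho_w(dt)=(\pi^\top e_a)(\varpi^\top Te_{\tilde a})-(\pi^\top Te_{\tilde a})(\varpi^\top e_a).
\]
The right side vanishes if $Te_{\tilde a}$ is replaced by a scalar series times $e_a$. By (\ref{close}), the moments of $\rho_w$ up to order $J$ are $O(\tau\eta)$.

Replace $g_0(y,x_1+\cdot)$ by its Newton interpolant at the atoms of $\rho_w$, which does not change the integral. The interpolant has degree at most $J$, and its coefficients are $\lesssim\max_{j<k^2}\sup_v|\partial_v^jg_0(y,v)|$. Both conditional densities are at least $\inf_vg_0(y,v)$. By B1, the $\chi^2$ divergence for one observation is $O(\tau^2\eta^2)$. By Pinsker's inequality, the total variation distance between the two samples is $O(\sqrt n\,\tau\eta)$.

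Choose $\tau$ to be a small constant times $\min\{1,(\sqrt n\,\eta)^{-1}\}$, so that this distance is at most $1/2$. Each loss satisfies the triangle inequality. Integrating it against the minimum of the two sample densities shows that the two risks of any estimator sum to at least $\mathcal L_i(\tilde\theta,\theta)/2\gtrsim\tau$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:low}}\label{app:low}

By Lemma \ref{lem:ex}, we may take a normal $G_0$ with $J=k^2-1$ in part (i). We take a binomial $G_0$ with $J=k+u$ trials in part (ii), and with $J=k$ trials in part (iii).

Suppose that $(K,B)$ has residual $R=Ke_b-Be_b$ at nodes $b$. Put $a=D(b-b_11_k)$, and multiply both $K(Dz)$ and $B$ by $\Delta/\|B\|$. The new pair has matrix norm $\Delta$, and its residual at $a$ is
\begin{equation}\label{resc}
\Delta\|B\|^{-1}e^{-Db_1z}R(Dz).
\end{equation}

For $u=0$, take $b_\ell=\ell-1$, $K(z)=z$, $B_{\ell j}=L_j'(b_\ell)$ and $D=2\Delta$. Then $B_{11}<0<B_{kk}$, $B_{12}\ne0$ and $|R|_{k-1}=0$. Lemma \ref{lem:two} applies with $\eta\lesssim\Delta^{k+1}$, and both intercept vectors lie in $[0,2k\Delta]$. This proves part (i) for $u=0$. When $J=k$, the lemma applies with $\eta=0$, which proves part (iii).

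For $u\ge1$, take $b$, $K$ and $B$ from Lemma \ref{lem:lag}. Put $D=c_1\Delta/s$, with $c_1$ large enough that the gaps of $a$ are at least $2\Delta$. Provided that $D$ is below a small constant, Lemma \ref{lem:two} applies, and (\ref{resc}) allows
\[
\eta\lesssim\Delta\,s^{r-1}D^k\big(s^{r-N}+D^u\big).
\]
The term $D^u$ is absent when $J=k+u$.

For part (ii), choose $s=c_2\Delta$ with a large constant $c_2$. Then $\eta\lesssim\Delta^{2r-N}$, and $2r-N=2k-2u^2-u$.

For part (i), choose $s=\Delta^{u/(k-N)}$. Then $D^u\asymp s^{r-N}\to0$, and
\[
\eta\lesssim\Delta^{k+1}s^{2r-N-k-1}=\Delta^{k+1}s^{k-N-2u-1}=\Delta^{\lambda_k(u)} .
\]
This completes the proof.

\subsection{Proof of Theorem \ref{thm:up}}\label{app:up}

For $\theta\in\Theta(m,\Delta)$ and $\tilde\theta\in\Theta(m,0)$, define
\[
\eta(\tilde\theta,\theta)=\sup_{y,\mathcal R}\Big|\int_{\mathcal R}\big\{F_{\tilde\theta}(y\mid x)-F_\theta(y\mid x)\big\}\,dx\Big|,
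\]
with the supremum over rectangles in $\mathcal X$. Both losses are at most one. It therefore suffices to show that $\E_\theta\eta(\widehat\theta,\theta)\lesssim n^{-1/2}$ and that $\mathcal L_i(\tilde\theta,\theta)\lesssim\eta(\tilde\theta,\theta)\Delta^{-\lambda}$.

\subsubsection*{(Estimation of the observable distribution)}

We use Theorems 2.7.1 and 2.14.2 of van der Vaart and Wellner (1996). The first states that a ball of functions of H\"older smoothness $\alpha$ on a $d$-dimensional box has supremum-norm entropy $O(\epsilon^{-d/\alpha})$. The second states that, for a class bounded by one with $L_2$ bracketing numbers $N_{[\,]}(\epsilon)$, the expected supremum of the centered sample means is at most a constant times $n^{-1/2}\int_0^1\{1+\log N_{[\,]}(\epsilon)\}^{1/2}d\epsilon$.

Let $\mathcal F$ be the class of summands in (\ref{md}), indexed by $\varphi$, $\mathcal R$, $y$ and the parameter in $\Theta(m,0)$. By A2 and A3, the classes of functions $G(y,\cdot)$, $\pi_\ell$ and $1/\varphi$ have entropy $O(1/\epsilon)$ on the relevant bounded sets. The vectors $a$ and $\beta$ and the two classes of indicators contribute $O(\log(1/\epsilon))$. Hence $\mathcal F$ is bounded by $M$ and has bracketing entropy $O(1/\epsilon)$, uniformly in the true parameter. The supremum $Z_n$ of its centered sample means thus satisfies $\E_\theta Z_n\lesssim n^{-1/2}$.

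At the true parameter every summand has mean zero, so $\textsc{md}(\widehat\theta)\le\textsc{md}(\theta)+1/n\le Z_n+1/n$. Taking $\varphi=f_X$ gives $\eta(\widehat\theta,\theta)\le2Z_n+1/n$. For measurability, the suprema may be taken over countable dense families. By A2, the functions $F_\theta$ form a separable set in the supremum norm, so $\widehat\theta$ may be taken to be the first admissible element of a dense sequence.

\subsubsection*{(Inverse inequality)}

Write $\eta=\eta(\tilde\theta,\theta)$. We may assume that $\eta\le c\Delta^\lambda$ for a small constant $c$, since otherwise the inequality is trivial. Let $\mathbf G$ be the vector with entries $G(y,a_\ell+\beta^\top\bar x)$, and define $\tilde{\mathbf G}$ likewise. For a function $h(y,\bar x)$, put $\langle h\rangle=\sup\|\int_{\mathcal R}h\,d\bar x\|$, over all $y$ and all rectangles in $[-1,1]^{p-1}$.

Let $\psi=(\int\pi\pi^\top)^{-1}\pi$ and $T=\int\psi\tilde\pi^\top$, with integrals over $w\in[0,1]$. By A2 and A4, $\psi$ is bounded and Lipschitz, so $\|T\|\lesssim1$. Also $T1_k=\int\psi=\int\psi\pi^\top1_k=1_k$. Define $\tilde T$ by exchanging the two parameters. Since $\int\psi\,(F_\theta-F_{\tilde\theta})\,dw=\mathbf G-T\tilde{\mathbf G}$, integration by parts in $w$ and the definition of $\eta$ give
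\begin{equation}\label{three}
\langle\mathbf G-T\tilde{\mathbf G}\rangle\lesssim\eta,\qquad
\langle\tilde{\mathbf G}-\tilde T\mathbf G\rangle\lesssim\eta,\qquad
\langle\Pi(w)^\top\mathbf G-\tilde\Pi(w)^\top\tilde{\mathbf G}\rangle\le\eta .
\end{equation}
Assumption A5, applied to $\sum_jv_j\delta_{a_j}$, and Lagrange interpolation give $\|v\|\lesssim\Delta^{1-k}\langle v^\top\mathbf G\rangle$ for $v\in\mathbb R^k$. Applied to the rows of $I_k-T\tilde T$, this yields $\|I_k-T\tilde T\|\le1/2$ for small $c$. Hence $\|T^{-1}\|\lesssim1$. A second application yields
\begin{equation}\label{Pi}
\|\Pi(w)-(T^{-1})^\top\tilde\Pi(w)\|\lesssim\eta\Delta^{1-k}.
\end{equation}

Let $\nu_\ell=\sum_jT_{\ell j}\delta_{\tilde a_j-a_\ell}$. Take a rectangle $\mathcal R\subset[0,1]^{p-1}$, translate it by $-a_\ell$ in the first coordinate, and use row $\ell$ of the first bound in (\ref{three}). Since $\beta_1=\tilde\beta_1=1$,
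\[
\int_{\mathcal R}G(y,\beta^\top\bar x)\,d\bar x=\int_{\mathcal R}\int\tilde G(y,\tilde\beta^\top\bar x+t)\,\nu_\ell(dt)\,d\bar x+O(\eta).
\]
The left side does not depend on $\ell$, so $\|\nu_\ell-\nu_1\|_{\tilde G,\tilde\beta}\lesssim\eta$. The measure $\nu_\ell-\nu_1$ has at most $2k$ atoms, all in $[-1,1]$. By A5, its moments up to order $m$ are $O(\eta)$. With $\Psi(z)=\int e^{tz}\nu_1(dt)$, it follows that
\[
|\Psi e_a-Te_{\tilde a}|_m\lesssim\eta,\qquad\Psi(0)=1,\qquad|\Psi|_m\lesssim1 .
\]
Differentiation gives $|\Psi'e_a+\Psi A_ae_a-TA_{\tilde a}e_{\tilde a}|_{m-1}\lesssim\eta$. Replace $e_{\tilde a}$ by $T^{-1}\Psi e_a$, at a cost of $O(\eta)$, and divide by $\Psi$. The result is
\[
|Ke_a-Be_a|_{m-1}\lesssim\eta,\qquad K=\Psi'/\Psi,\quad B=TA_{\tilde a}T^{-1}-A_a .
\]

By Lemma \ref{lem:lin}, $H=B-K_0I_k$ satisfies $\|H\|\le\tau\Delta$ with $\tau\lesssim\eta\Delta^{-\lambda}$. Moreover, $(A_a+H)T=TA_\xi$ with the nondecreasing vector $\xi=\tilde a-K_01_k$. Lemma \ref{lem:eig} gives $\|\xi-a\|\le\tau\Delta$ and $T=I_k+O(\tau)$. Since $a_1=\tilde a_1=0$, we obtain $|K_0|\le\tau\Delta$, and so $\mathcal L_1(\tilde\theta,\theta)\le2\tau$. Finally, (\ref{Pi}) gives $\mathcal L_2(\tilde\theta,\theta)\lesssim\tau+\eta\Delta^{1-k}\lesssim\eta\Delta^{-\lambda}$. This completes the proof.

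\subsection{Proof of Theorem \ref{thm:exact}}\label{app:exact}

For $k\le4$ and every $m\ge k+1$, Theorem \ref{thm:low}(i) with $u=0$ matches Theorem \ref{thm:up}(ii). For $k\ge5$ and $m=k+1$, Theorem \ref{thm:low}(ii) with $u=1$ gives $2k-3$, which matches the same upper bound. For $m\ge2k-1$, the values $\lambda_5(1)=25/4$ and $\lambda_6(1)=37/5$ match Theorem \ref{thm:up}(iv).

For large $k$, take $u=\lfloor\sqrt{k/2}-k^{1/4}\rfloor$. Then $k-2u^2\ge2\sqrt2\,k^{3/4}-2k^{1/2}$, so $u$ is admissible and the fraction in (\ref{lamu}) is $O(k^{1/4})$, with an absolute constant. Hence $\lambda_k(u)=k+\sqrt{k/2}-O(k^{1/4})$.

\end{document}
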